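# The Exact Generalization Tail of Meta-Stable Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the worst-case high-probability generalization gap of uniformly meta-stable algorithms. For $m$ tasks with $n$ examples each, Wang and Arora [2024] state a bound whose stability term is $\bar\beta\log(mn)\log(1/\delta)$. On the training tasks, we lower this term to $\bar\beta\sqrt{\log(1/\delta)}$ whenever $\log(1/\delta)\le\min\{n,m^2\}$. No such sub-Gaussian bound holds for single-task uniform stability. On unseen tasks, their bound is false as stated, and we identify the two terms that must be added to ours. We prove matching lower bounds for all $m$ and $n$, all stability levels, and all $\delta$ below an absolute constant. Finally, we apply the results to proximal meta-learning with weakly convex, non-smooth losses.

## 1 Introduction

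A meta-learner receives data from $m$ tasks and returns a procedure that adapts to a new task from $n$ examples. It can overfit twice: when it chooses the procedure, and when the procedure fits a task. Stability controls both effects without reference to the size of the model.

Wang and Arora [2024] formalize this as *uniform meta-stability*. Replacing one training task and one adaptation example should change the loss by at most $\bar\beta$. Write $p=\log(1/\delta)$. For losses in $[0,M]$, their main theorem (Theorem 3.1 there) asserts that, with probability $1-\delta$, the generalization gap is at most of order

$$\bar\beta\,p\log(mn)+M\sqrt{p/(mn)}.\tag{1}$$

They ask whether their bounds are tight.

The single-task question has since been settled. A $\gamma$-stable algorithm trained on $N$ examples has gap $O(\gamma p+M\sqrt{p/N})$ [Nguyen-Cung and Nguyen, 2026a], and both terms are necessary [Dewasurendra, 2026, Nguyen-Cung and Nguyen, 2026b]. Treating tasks as examples therefore gives a stability term $\bar\beta p$. We show that this can be improved further, because a task contains $n$ independent examples and is harder to overfit than a single example. The paper makes three contributions.

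1. We prove an upper bound that separates stability across tasks from stability within a task (Theorem 3.1). On the training tasks it removes the factor $\log(mn)$ from (1) and, for $p\le\min\{n,m^2\}$, replaces $\bar\beta p$ by $\bar\beta\sqrt p$. On unseen tasks it has two more terms, governed by the dispersion $v$ of the adapted model's risk.

2. We prove that the bound is optimal in all parameters simultaneously (Theorem 3.2). Table 1 summarizes the rates.

3. We extend the logarithm-free concentration inequality for stable sums from bounded increments to sub-exponential increments (Theorem 3.4). This is our main tool.

| Source | Gap | Bound | Status |
|---|---|---|---|
| Wang and Arora [2024] | transfer | $\bar\beta p\log(mn)+M\sqrt{p/(mn)}$ | false in general |
| Maurer [2005] with Nguyen-Cung and Nguyen [2026a] | transfer | $\bar\beta p+M\sqrt{p/m}$ | tight for $v\asymp M$ |
| This paper | multi-task | $\bar\beta\sqrt p+M\sqrt{p/(mn)}$ | tight |
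| This paper | transfer | previous row $+\,v\sqrt{p/m}+\min\{\bar\beta p,(\bar\beta v^2p)^{1/3}\}$ | tight for every $v$ |

Table 1: Bounds for $\bar\beta$-uniformly meta-stable algorithms when $p\le\min\{n,m^2\}$. All entries are capped at $M$. The multi-task gap concerns fresh examples from the training tasks, and the transfer gap concerns unseen tasks.

### 1.1 Related Work

**Algorithmic Stability.** The high-probability bounds of Bousquet and Elisseeff [2002] were sharpened by Feldman and Vondrák [2018, 2019] and Bousquet et al. [2020]. Nguyen-Cung and Nguyen [2026a] removed the last logarithm by counting fixed points of a random map on the Boolean cube. They later treated Hilbert-valued sums and variance-dependent sampling terms [2026b]. Both concentration theorems assume uniformly bounded increments. Yuan and Li [2023] allow increments bounded in $L_q$, but keep the logarithm and pay for the growth of the $L_q$ norm with $q$.

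Our proof of Theorem 3.4 follows the plan of Nguyen-Cung and Nguyen [2026a]: a Cauchy–Schwarz split, then a second-moment count of fixed points. We carry out the count on a general product space using correlated sampling [Kleinberg and Tardos, 2002, Holenstein, 2007]. We control the resulting unbounded terms by a self-bounding estimate for conditional entropies, a variant of the entropy method [Boucheron et al., 2013].

Our lower bounds borrow from Dewasurendra [2026] the idea of selecting one rare feature with a ramp. We apply it at two nested levels, with a margin rule like that of Thakurta and Smith [2013].

**Guarantees for Meta-Learning.** The model of i.i.d. tasks is due to Baxter [2000], and its stability analysis to Maurer [2005]. Chen et al. [2020] and Guan et al. [2022] study episodic training, where a rate of order $1/\sqrt m$ is known to be nearly optimal. Fallah et al. [2021] treat recurring and unseen tasks separately for strongly convex objectives. The closest work is Wang and Arora [2024], whose setting we keep.

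## 2 Problem Setup and Preliminaries

**Notation.** We write $a\wedge b=\min\{a,b\}$, and $\lesssim$ hides absolute constants only. Throughout, $0<\delta\le1/e$ and $p=\log(1/\delta)$. A random variable $X$ is *$s$-sub-Gaussian* if $\mathbb Ee^{tX}\le e^{t^2s^2/2}$ for all real $t$. Losses take values in $[0,M]$, and algorithms are deterministic and measurable.

Tasks $\mathcal D_1,\dots,\mathcal D_m$ are drawn i.i.d. from $\mu$. Task $j$ provides a sample $\mathcal S_j=(z_j^1,\dots,z_j^n)\sim\mathcal D_j^n$. A meta-learner maps the meta-sample $\mathbf S=(\mathcal S_j)_{j\le m}$ to a learning algorithm $\mathcal A(\mathbf S)$. Let $L(h,\mathcal D)$ and $L(h,\mathcal S)$ be the population and empirical averages of $\ell(h,\cdot)$. The transfer risk and the empirical multi-task risk are

$$L(\mathcal A(\mathbf S),\mu)=\mathbb E_{\mathcal D\sim\mu}\mathbb E_{\mathcal S\sim\mathcal D^n}L(\mathcal A(\mathbf S)(\mathcal S),\mathcal D),\qquad L(\mathcal A(\mathbf S),\mathbf S)=\frac1m\sum_jL(\mathcal A(\mathbf S)(\mathcal S_j),\mathcal S_j).$$

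We study the *transfer gap* and the *multi-task gap*,

$$\mathcal E_{\rm tr}=L(\mathcal A(\mathbf S),\mu)-L(\mathcal A(\mathbf S),\mathbf S),\qquad \mathcal E_{\rm mt}=\frac1m\sum_jL(\mathcal A(\mathbf S)(\mathcal S_j),\mathcal D_j)-L(\mathcal A(\mathbf S),\mathbf S).$$

**Stability at Two Levels.** We call $\mathcal A$ *$(\alpha,\beta)$-meta-stable* if, for all $\mathbf S,\mathcal S,z$, the value $\ell(\mathcal A(\mathbf S)(\mathcal S),z)$ changes

- by at most $\alpha$ when one task sample of $\mathbf S$ is replaced arbitrarily, and
- by at most $\beta$ when one example of $\mathcal S$ is replaced arbitrarily.

A $\bar\beta$-uniformly meta-stable algorithm is $(\bar\beta,\bar\beta)$-meta-stable. Conversely, $(\alpha,\beta)$-meta-stability gives $\bar\beta=\alpha+\beta$. We take the worst case over replacements, as the stability lemmas of Wang and Arora do.

**Theorem 2.1** (Maurer [2005] with Nguyen-Cung and Nguyen [2026a]). For an $(\alpha,\beta)$-meta-stable algorithm, with probability at least $1-\delta$,
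$$|\mathcal E_{\rm tr}|\lesssim\beta+\alpha p+M\sqrt{p/m}.$$

This is the single-task bound applied to the task-level loss $L(\mathcal A(\mathbf S)(\mathcal S),\mathcal S)$. If that loss has variance $V$ over a fresh $\mathcal S$, the bound of Nguyen-Cung and Nguyen [2026b] replaces the last term by $\sqrt{Vp/m}+Mp/m$. The term $\alpha p$ remains.

The bound (1) fails for the transfer gap, even if the empirical risk may be multiplied by a constant.

**Example 2.2.** Let the algorithm ignore its data and incur loss $Mz$ at $z\in\{0,1\}$, so that $\bar\beta=0$. Let a task be the point mass at $1$ with probability $1/(2m)$, and the point mass at $0$ otherwise. The transfer risk is $M/(2m)$, and the empirical risk is zero with probability at least $1/2$. Yet (1) tends to zero as $n\to\infty$.

The step that fails is Equation (2) in Appendix B of Wang and Arora [2024]. It treats $mn$ terms as independent, although terms from the same task are dependent.

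## 3 Sharp Bounds under Uniform Meta-Stability

The following parameter measures the cost of moving to an unseen task.

**Definition** (Dispersion). The pair $(\mathcal A,\mu)$ has *dispersion at most $v$* if, for every fixed $\mathbf S$, the variable
$$L(\mathcal A(\mathbf S)(\mathcal S),\mathcal D)-L(\mathcal A(\mathbf S),\mu),\qquad \mathcal D\sim\mu,\quad \mathcal S\sim\mathcal D^n,$$
is $v$-sub-Gaussian.

This imposes no restriction, since $v=M/2$ is always valid by Hoeffding's lemma. Define

$$\Psi=\alpha+\beta+\sqrt{\alpha\beta p}+\frac{\beta p}{m}+\frac{\alpha p\wedge\sqrt{\alpha Mp}}{\sqrt n}+M\sqrt{\frac p{mn}},\qquad \Gamma_v=v\sqrt{\frac pm}+\Big(\alpha p\wedge(\alpha v^2p)^{1/3}\Big).$$

**Theorem 3.1** (Upper bound). Let $\mathcal A$ be $(\alpha,\beta)$-meta-stable, and let $(\mathcal A,\mu)$ have dispersion at most $v$. With probability at least $1-\delta$,
$$|\mathcal E_{\rm mt}|\lesssim M\wedge\Psi,\qquad |\mathcal E_{\rm tr}|\lesssim M\wedge(\Psi+\Gamma_v).$$
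The first bound also holds for arbitrary fixed tasks $\mathcal D_1,\dots,\mathcal D_m$.

**Theorem 3.2** (Lower bound). There are absolute constants $c,\delta_0>0$ with the following property. For all $m,n\ge1$, $M>0$, $\alpha,\beta\ge0$, $v\in[0,M]$ and $\delta\le\delta_0$, there are a learning problem and an $(\alpha,\beta)$-meta-stable algorithm, with dispersion at most $v$, such that
$$\mathbb P\Big(\mathcal E_{\rm tr}\ge c\,\big(M\wedge(\Psi+\Gamma_v)\big)\Big)\ge\delta.$$
If $v=0$, one can also arrange $\mathcal E_{\rm mt}=\mathcal E_{\rm tr}$. If $v\le\beta\sqrt n$, one can take all tasks to be identical.

Thus both inequalities of Theorem 3.1 are optimal. Setting $\alpha=\beta=\bar\beta$ gives the direct comparison with (1).

**Corollary 3.3.** For a $\bar\beta$-uniformly meta-stable algorithm with dispersion at most $v$, with probability at least $1-\delta$,
$$|\mathcal E_{\rm mt}|\lesssim\bar\beta\Big(\sqrt p+\frac p{\sqrt n}+\frac pm\Big)+M\sqrt{\frac p{mn}}.$$
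The same bound holds for $|\mathcal E_{\rm tr}|$ after adding $v\sqrt{p/m}+\big(\bar\beta p\wedge(\bar\beta v^2p)^{1/3}\big)$.

For $p\le n\wedge m^2$, the stability term in the multi-task bound is smaller than that of (1) by a factor of order $\sqrt p\log(mn)$. For transfer, (1) holds without its factor $\log(mn)$ whenever $v\lesssim M/\sqrt n$. If $v\lesssim\bar\beta$, the transfer gap obeys the multi-task bound itself.

Dispersion has two sources: the choice of task and the adaptation sample. Suppose that, for each $\mathbf S$, the task risk $\mathbb E_{\mathcal S}L(\mathcal A(\mathbf S)(\mathcal S),\mathcal D)$ is $\sigma$-sub-Gaussian after centering. The exponential form of McDiarmid's inequality then permits $v^2=\sigma^2+n\beta^2/4$. By the last assertion of Theorem 3.2, the second source matters even when $\sigma=0$.

The upper bound rests on the next inequality. Let $Z=(Z_1,\dots,Z_m)$ have independent coordinates, and let $\mathbb E_j$ integrate out $Z_j$. Put $\|X\|_\psi=\inf\{t>0:\mathbb Ee^{|X|/t}\le2\}$. A *$j$-increment* of a function $h$ is a random variable
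$$h(z_{-j},Z_j)-h(z'_{-j},Z_j),$$
where the fixed vectors $z_{-j}$ and $z'_{-j}$ differ in at most one coordinate.

**Theorem 3.4.** Let $g_1,\dots,g_m$ be bounded measurable functions with $\mathbb E_jg_j=0$. Suppose that, for each $j$, every $j$-increment of $g_j$ has $\psi$-norm at most $a$. Then
$$\Big\|\frac1m\sum_{j=1}^m\big(g_j-\mathbb E[g_j\mid Z_j]\big)\Big\|_\psi\lesssim a.$$

The constant does not depend on the bounds on the $g_j$. In our application $Z_j$ is a whole task sample, and an increment is an average of $n$ centered terms. Its supremum can be of order $\alpha$, while its $\psi$-norm is $O(\alpha/\sqrt n)$.

## 4 Bounding Transfer Risk

We now consider the proximal method of Zhou et al. [2019], in the form analyzed by Wang and Arora [2024]. Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex, with $0\in\mathcal W$ and projection $\Pi$. Assume that each $\ell(\cdot,z)$ takes values in $[0,M]$ on $\mathcal W$. Assume also that it is $G$-Lipschitz and $\rho$-weakly convex, with $\rho\ge0$, on an open convex set containing $\mathcal W$. Fix a choice of subgradients.

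The adapted model $\mathrm u(\mathrm w,\mathcal S)$ is the average of the first $K$ iterates of
$$\mathrm u^1=\mathrm w,\qquad \mathrm u^{k+1}=\Pi\big(\mathrm u^k-\eta(\nabla L(\mathrm u^k,\mathcal S)+\lambda(\mathrm u^k-\mathrm w))\big).$$
The meta-learner returns $\mathrm u(\mathrm w_{T+1},\cdot)$, where
$$\mathrm w_1=0,\qquad \mathrm w_{t+1}=\Pi\Big((1-\gamma\lambda)\mathrm w_t+\frac{\gamma\lambda}m\sum_j\mathrm u(\mathrm w_t,\mathcal S_j)\Big).$$

The following is Lemma 4.5 of Wang and Arora [2024] with the two levels kept separate. Put $\epsilon=G^2\sqrt{\eta/\lambda}$.

**Lemma 4.1.** If $\lambda\ge2\rho$, $\eta\le1/\lambda$ and $\gamma\le1/(\lambda T)$, the algorithm is $(\alpha,\beta)$-meta-stable with
$$\alpha=10\epsilon+\frac{16G^2}{\lambda m},\qquad\beta=2\epsilon+\frac{4G^2}{\lambda n}.$$

**Theorem 4.2.** Under these conditions, let $\bar\beta=\epsilon+\frac{G^2}{\lambda m}+\frac{G^2}{\lambda n}$ and $p\le n\wedge m^2$. With probability at least $1-\delta$,
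$$|\mathcal E_{\rm mt}|\lesssim\bar\beta+\sqrt{\epsilon\bar\beta p}+\Big(M+\frac{G^2}\lambda\Big)\sqrt{\frac p{mn}}.$$
If the dispersion is at most $v$, the same bound holds for $|\mathcal E_{\rm tr}|$ after adding $\Gamma_v$.

The terms involving $G$ in the display total $O(\bar\beta\sqrt p)$. The corresponding term in Theorem 4.6 of Wang and Arora [2024] is $\bar\beta p\log(mn)$.

## 5 Implications of the Generalization Bounds

### 5.1 Learning a Shared Model

Suppose that $m$ users contribute $n$ examples each, and one model is trained without adaptation. Then $\beta=0$ in Theorem 3.1.

**Corollary 5.1.** If replacing one user's data changes the loss by at most $\alpha$, then with probability at least $1-\delta$,
$$|\mathcal E_{\rm mt}|\lesssim\alpha\big(1+p/\sqrt n\big)+M\sqrt{p/(mn)}.$$

The stability term stays at $O(\alpha)$ for all $\delta\ge e^{-\sqrt n}$, however different the users are.

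### 5.2 Adversarially Robust Meta-Learning

For nonempty perturbation sets $\mathcal B(z)$, let $\tilde\ell(\mathrm w,z)=\sup_{\tilde z\in\mathcal B(z)}\ell(\mathrm w,\tilde z)$, assumed measurable. A supremum preserves the range, the Lipschitz constant and the weak convexity constant.

**Corollary 5.2.** If $\ell$ satisfies the assumptions of Section 4 and the algorithm is run on $\tilde\ell$, then Theorem 4.2 holds with the gaps and the dispersion defined through $\tilde\ell$.

## 6 Conclusion

We have characterized the worst-case tail of both generalization gaps under meta-stability. On the training tasks, the stability term is sub-Gaussian over a wide range of confidence levels. Transfer costs an additional $\Gamma_v$, and this cost is necessary.

The lower bounds concern the class of all meta-stable algorithms, and the hard instance may depend on $\delta$. They do not show that Theorem 4.2 is tight for the proximal method. Estimating the dispersion from data is another open problem.

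# Supplementary Material

## A Missing Proofs of Section 3: Upper Bounds

All functions in this section are bounded and measurable. We use these standard properties of the norm $\|\cdot\|_\psi$:

- It satisfies Minkowski's integral inequality.
- $\mathbb E|X|^r\le r!\,\|X\|_\psi^r$ for integers $r\ge1$, and $\mathbb P(|X|>t\|X\|_\psi)\le2e^{-t}$.
- $\|\mathbb EX\|_\psi\le\|X\|_\psi\le\sup|X|/\log2$.
- An $s$-sub-Gaussian variable has $\|X\|_\psi\lesssim s$.

Write $\|h\|_{(j)}=\sup_{z_{-j}}\|h(z_{-j},Z_j)\|_\psi$. Let $\Delta_j(h)$ be the supremum of the $\psi$-norms of the $j$-increments of $h$. For $k\ne j$ and fixed $z_{-j}$, the function $h-\mathbb E_kh$ is an average of $j$-increments. By convexity, it inherits any supremum, $\psi$-norm or sub-Gaussian bound that they satisfy.

Given a function $F$, let $Q$ have density $e^F/\mathbb Ee^F$ with respect to the law of $Z$. Under $Q$, the conditional density of $Z_j$ given $Z_{-j}$ is $e^F/\mathbb E_je^F$. Define the conditional relative entropies
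$$\mathsf K_j=\mathbb E_Q\log\frac{e^F}{\mathbb E_je^F},\qquad \mathsf K=\max_j\mathsf K_j<\infty.$$
Jensen's inequality gives, for every function $H$,
$$\mathbb Ee^F\le e^{\mathbb E_QH}\,\mathbb Ee^{F-H},\tag{2}$$
$$\mathsf K_k\le\mathbb E_Q[F-\mathbb E_kF].\tag{3}$$
The variational formula for relative entropy, applied conditionally on $Z_{-j}$, gives $\mathbb E_Qh\le\mathsf K+\sup_{z_{-j}}\log\mathbb E_je^h$. Applying it to multiples of $|h|$ and of $h$ yields
$$\mathbb E_Q|h|\le\|h\|_{(j)}(\mathsf K+\log2),\tag{4}$$
$$\mathbb E_Qh\le s\sqrt{2\mathsf K}\quad\text{if $h(z_{-j},Z_j)$ is $s$-sub-Gaussian for every $z_{-j}$.}\tag{5}$$
Substituting (4) or (5) into (3) bounds $\mathsf K$ in terms of itself. The next two lemmas use this observation.

**Lemma A.1.** Let $\bar g=\frac1m\sum_jg_j$. In each case below, assume the hypothesis for all $j$ and $z_{-j}$. The conclusion then holds with probability at least $1-2e^{-p}$.

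1. If $g_j(z_{-j},Z_j)$ is $s$-sub-Gaussian and the $j$-increments of $g_j$ are $a$-sub-Gaussian, then $|\bar g|\lesssim s\sqrt{p/m}+\sqrt{asp}$.
2. If $g_j(z_{-j},Z_j)$ is $s$-sub-Gaussian and the $j$-increments of $g_j$ are bounded by $a$, then $|\bar g|\lesssim s\sqrt{p/m}+(as^2p)^{1/3}$.
3. If $\|g_j\|_{(j)}\le s$ and the $j$-increments of $g_j$ are bounded by $a$, then $|\bar g|\lesssim s+sp/m+\sqrt{asp}$.

Part 1 is a sub-Gaussian version of the tail bound of Feldman and Vondrák [2018].

*Proof.* Assume $a,s>0$, as the other cases follow by taking limits. Let $F=t\bar g$ with $t>0$. Markov's inequality and (2) with $H=F$ show that, with probability at least $1-e^{-p}$,
$$\bar g\le p/t+\mathbb E_Q\bar g.$$
By (3), for each $k$,
$$\mathsf K_k\le\frac tm\mathbb E_Q[g_k-\mathbb E_kg_k]+\frac tm\sum_{j\ne k}\mathbb E_Q[g_j-\mathbb E_kg_j].$$

In case 1, (5) gives $\mathsf K\le t(s/m+a)\sqrt{2\mathsf K}$. Hence $\mathbb E_Q\bar g\le s\sqrt{2\mathsf K}\le2ts(s/m+a)$. Optimize over $t$.

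In case 2, $\mathsf K\le(ts/m)\sqrt{2\mathsf K}+ta$, so $\sqrt{2\mathsf K}\le2ts/m+\sqrt{2ta}$. Hence $\mathbb E_Q\bar g\le2ts^2/m+s\sqrt{2ta}$. Take $t=(\sqrt{mp}/s)\wedge(p^2/(as^2))^{1/3}$.

In case 3, suppose $t\le m/(4s)$. Then (4) gives $\mathsf K\le\frac12(\mathsf K+\log2)+ta$. Hence $\mathbb E_Q\bar g\le s(\mathsf K+\log2)\le2s(1+ta)$. Take $t=(m/(4s))\wedge\sqrt{p/(as)}$.

The lower tails follow by replacing each $g_j$ with $-g_j$. ∎

**Lemma A.2.** If $F=\sum_jF_j$ and $2\max_j\|F_j\|_{(j)}+\sum_j\Delta_j(F_j)\le\frac12$, then $\mathsf K\le\log2$.

*Proof.* By (3) and (4), for every $k$,
$$\mathsf K_k\le(\mathsf K+\log2)\sum_j\|F_j-\mathbb E_kF_j\|_{(j)}\le\tfrac12(\mathsf K+\log2).\qquad∎$$

Let $Z'$ be an independent copy of $Z$. For $I\subseteq[m]$, let $Z^I$ agree with $Z'$ on $I$ and with $Z$ elsewhere.

**Lemma A.3.** Suppose $\mathbb E_je^{h_j}=1$ for all $j$, and let $\Phi=\mathbb E\exp\sum_jh_j(Z)$. For $j\in I$, put
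$$V_j^I=|h_j(Z_{-j},Z_j)-h_j(Z^I_{-j},Z_j)|+|h_j(Z_{-j},Z'_j)-h_j(Z^I_{-j},Z'_j)|.$$
Then
$$\Phi^2\le\sum_{I\subseteq[m]}T_I,\qquad\text{where }T_I=\mathbb E\Big[e^{\sum_jh_j(Z)}\prod_{j\in I}e^{h_j(Z^I)}V_j^I\Big].$$

*Proof.* Choose $B\ge2$ bounding every $e^{h_j}$, and put $x=1-1/B$. For each row $j\in[m]$ and trial $t\ge1$, draw $Y_{j,t}$ with the law of $Z_j$ and $U_{j,t}$ uniform on $[0,B]$, all independently. A probability density $f\le B$, relative to the law of $Z_j$, *accepts* this trial if $U_{j,t}\le f(Y_{j,t})$. This has probability exactly $1/B$.

For $\mathbf t\in\{1,2,\dots\}^m$, let $Y_{\mathbf t}=(Y_{j,t_j})_j$. Call $\mathbf t$ *fixed* if, for every $j$, the first trial in row $j$ accepted by the density $\exp h_j((Y_{\mathbf t})_{-j},\cdot)$ is $t_j$. Let $N$ be the number of fixed vectors. Given $Y_{\mathbf t}$, these densities are determined and the rows are independent. Therefore
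$$\mathbb EN=\sum_{\mathbf t}\mathbb E\prod_j\frac{x^{t_j-1}}Be^{h_j(Z)}=\Phi.$$

Now take $\mathbf t,\mathbf t'$ that differ exactly on $I$. The pair $(Y_{\mathbf t},Y_{\mathbf t'})$ has the law of $(Z,Z^I)$. Identify the two pairs and condition on them. Put $f=\exp h_j(Z_{-j},\cdot)$ and $f'=\exp h_j(Z^I_{-j},\cdot)$. The conditional probability that both vectors are fixed is a product over rows, whose factors we bound as follows.

- If $j\notin I$, the factor is at most $x^{t_j-1}f(Z_j)/B$.
- If $t_j<t'_j$, trial $t_j$ must be accepted by $f$ and rejected by $f'$. Also, $f'$ must reject the other $t'_j-2$ earlier trials and accept trial $t'_j$. The factor is at most $x^{t'_j-2}B^{-2}(f-f')_+(Z_j)\,f'(Z'_j)$.
- If $t_j>t'_j$, the factor is likewise at most $x^{t_j-2}B^{-2}f(Z_j)\,(f'-f)_+(Z'_j)$.

We have $\sum_tx^{t-1}=B$ and $\sum_{1\le t<t'}x^{t'-2}=B^2$. Moreover, $(y-y')_+\le y|\log y-\log y'|$ for $y,y'>0$. After summing over the indices, a row outside $I$ thus contributes at most $f(Z_j)$, and a row in $I$ at most $f(Z_j)f'(Z'_j)V_j^I$. Tonelli's theorem gives $\mathbb EN^2\le\sum_IT_I$. Finally, $\Phi^2=(\mathbb EN)^2\le\mathbb EN^2$. ∎

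*Proof of Theorem 3.4.* Subtracting $\mathbb E[g_j\mid Z_j]$ preserves the hypotheses, so assume that it vanishes. Then
$$g_j(z_{-j},y)=\mathbb E[g_j(z_{-j},y)-g_j(Z_{-j},y)],$$
and changing one coordinate at a time gives $\|g_j\|_{(j)}\le ma$. This settles the case $a=0$. Otherwise, rescale so that $ma=\varepsilon$, where $\varepsilon\le1/(512e)$ is a small absolute constant. Set
$$\Lambda_j=\log\mathbb E_je^{g_j},\qquad h_j=g_j-\Lambda_j.$$

*Step 1: bounds on $h_j$.* Jensen's inequality gives $0\le\Lambda_j\le\varepsilon\log2$ and $\mathbb E_je^{2|g_j|}\le2$. Let $X=g_j(z_{-j},Z_j)$ and $X'=g_j(z'_{-j},Z_j)$, where $z_{-j},z'_{-j}$ differ in one coordinate. By convexity, and since $\mathbb Ee^X\ge1$,
$$\log\mathbb Ee^X-\log\mathbb Ee^{X'}\le\frac{\mathbb E[(X-X')e^X]}{\mathbb Ee^X}\le\|X-X'\|_2\|e^X\|_2\le2a.$$
Consequently,
$$\|h_j\|_{(j)}\le2\varepsilon,\qquad\Delta_j(h_j)\le a+2a/\log2\le4a.\tag{6}$$

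*Step 2: $\mathbb E\exp\sum_j\Lambda_j\le2$.* Let $A_j=(\mathbb E_jg_j^4)^{1/4}$. By Cauchy–Schwarz,
$$\Lambda_j\le\mathbb E_j[e^{g_j}-1-g_j]\le\tfrac12\mathbb E_j[g_j^2e^{|g_j|}]\le A_j^2.$$
Each $j$-increment of $g_j$ has $L_4$ norm at most $3a$, so $A_j$ has bounded differences $3a$.

Consider the Doob martingale of $g_j$ that reveals $Z_j$ first. Its first difference is zero. Each later difference is a conditional expectation of some $g_j-\mathbb E_kg_j$, and so has $L_4$ norm at most $3a$. Burkholder's inequality gives $\mathbb EA_j\le\|g_j\|_4\lesssim a\sqrt m$. Together with McDiarmid's inequality, this gives $\mathbb E\exp(A_j^2/(Cma^2))\le2$ for an absolute constant $C$.

Choose $\varepsilon$ so that $C\varepsilon^2\le1$. Then $\mathbb Ee^{m\Lambda_j}\le2$, and convexity yields $\mathbb Ee^{\sum_j\Lambda_j}\le\frac1m\sum_j\mathbb Ee^{m\Lambda_j}\le2$.

*Step 3: $\Phi=\mathbb E\exp\sum_jh_j\le2$.* Fix $I$ with $|I|=k\ge1$. In this step the independent coordinates are the pairs $(Z_j,Z'_j)$. By (6) and the triangle inequality,
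$$\|V_j^I\|_{(j)}\le8ka,\qquad\Delta_j(V_j^I)\le16a.$$
Let $s=128ka$. Put $H_j=h_j(Z^I)+V_j^I/s$ for $j\in I$, and $H_j=0$ otherwise. For $j\in I$,
$$\|H_j\|_{(j)}\le2\varepsilon+\frac1{16},\qquad\Delta_j(H_j)\le4a+\frac1{8k}.$$
The functions $F_j=h_j(Z)+H_j$ therefore satisfy
$$2\max_j\|F_j\|_{(j)}+\sum_j\Delta_j(F_j)\le16\varepsilon+\tfrac14\le\tfrac12.$$
Let $F=\sum_jF_j$ and $H=\sum_jH_j$. Lemma A.2 and (4) give $\mathbb E_QH\le k(2\varepsilon+\frac1{16})\,2\log2\le k\log2$. Using $V\le se^{V/s}$ and then (2), we obtain
$$T_I\le s^k\,\mathbb Ee^F\le(2s)^k\Phi=(256\varepsilon k/m)^k\,\Phi.$$
Since $T_\emptyset=\Phi$ and $\binom mk\le(em/k)^k$, Lemma A.3 gives
$$\Phi^2\le\Phi\sum_{k\ge0}(256e\varepsilon)^k\le2\Phi.$$
As $0<\Phi<\infty$, it follows that $\Phi\le2$.

*Step 4: conclusion.* Steps 2 and 3 and Cauchy–Schwarz give $\mathbb E\exp(\frac12\sum_jg_j)\le2$. The same holds for the functions $-g_j$, so $\mathbb E\exp(\frac12|\sum_jg_j|)\le4$. Hence $\|\sum_jg_j\|_\psi\le4=4ma/\varepsilon$. ∎

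*Proof of Theorem 3.1.* Both gaps are at most $M$ in absolute value. We use a constant number of tail bounds below. A union bound replaces $p$ by $p+O(1)\lesssim p$.

*Step 1: decomposition of the multi-task gap.* Condition on the tasks, and take $Z_j=\mathcal S_j$. Let $\mathbf S^{(j)}$ be $\mathbf S$ with $\mathcal S_j$ replaced by an independent copy $\mathcal S'_j$. Following the reduction of Bousquet et al. [2020], define
$$c_j(\mathbf S_{-j},\mathcal S,z)=\mathbb E_{\mathcal S'_j}\Big[L(\mathcal A(\mathbf S^{(j)})(\mathcal S),\mathcal D_j)-\ell(\mathcal A(\mathbf S^{(j)})(\mathcal S),z)\Big].$$
This function is bounded by $M$ and has mean zero over $z\sim\mathcal D_j$. It changes by at most $2\alpha$ when one task sample is replaced, and by at most $2\beta$ when one example of $\mathcal S$ is replaced. Let $\bar c_j(\mathbf S_{-j},z)=\mathbb E_{\mathcal S\sim\mathcal D_j^n}c_j(\mathbf S_{-j},\mathcal S,z)$, and set
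$$g_j=\frac1n\sum_i\bar c_j(\mathbf S_{-j},z_j^i),\qquad R_j=\frac1n\sum_ic_j(\mathbf S_{-j},\mathcal S_j,z_j^i)-g_j.$$
Stability in the meta-sample gives
$$\Big|\mathcal E_{\rm mt}-\frac1m\sum_j(g_j+R_j)\Big|\le2\alpha.\tag{7}$$

*Step 2: the terms $g_j$.* By Hoeffding's lemma, $g_j$ is $(M/\sqrt n)$-sub-Gaussian for fixed $\mathbf S_{-j}$. Its $j$-increments are averages of $n$ independent centered terms bounded by $2\alpha$, so they are $(2\alpha/\sqrt n)$-sub-Gaussian. The variables $\mathbb E[g_j\mid\mathcal S_j]$ are independent and, by Jensen's inequality, $(M/\sqrt n)$-sub-Gaussian. Taking the better of Theorem 3.4 and Lemma A.1(1), we get
$$\Big|\frac1m\sum_jg_j\Big|\lesssim M\sqrt{\frac p{mn}}+\frac{\alpha p\wedge\sqrt{\alpha Mp}}{\sqrt n}.\tag{8}$$

*Step 3: the terms $R_j$.* Fix $j$ and $\mathbf S_{-j}$. Let $\mathcal S_j^{(i)}$ be $\mathcal S_j$ with its $i$-th example replaced by an independent $z'\sim\mathcal D_j$. Put
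$$e_i=\mathbb E_{z'}\,c_j(\mathbf S_{-j},\mathcal S_j^{(i)},z_j^i).$$
Then $e_i$ is within $2\beta$ of $c_j(\mathbf S_{-j},\mathcal S_j,z_j^i)$. It has mean zero over $z_j^i$, and changes by at most $2\beta$ when any other example is replaced. Also, $\mathbb E[e_i\mid z_j^i]=\bar c_j(\mathbf S_{-j},z_j^i)$. Theorem 3.4, applied to the $n$ examples of $\mathcal S_j$, therefore gives $\|R_j\|_{(j)}\lesssim\beta$.

The $j$-increments of $R_j$ are bounded by $4\alpha$. By Lemma A.1(3),
$$\Big|\frac1m\sum_jR_j\Big|\lesssim\beta+\frac{\beta p}m+\sqrt{\alpha\beta p}.\tag{9}$$
Equations (7)–(9) prove $|\mathcal E_{\rm mt}|\lesssim\Psi$.

*Step 4: unseen tasks.* Now take the i.i.d. coordinates $Z_j=(\mathcal D_j,\mathcal S_j)$, and form $\mathbf S^{(j)}$ from an independent copy $Z'_j$. Define
$$\tilde g_j=\mathbb E_{Z'_j}\Big[L(\mathcal A(\mathbf S^{(j)}),\mu)-L(\mathcal A(\mathbf S^{(j)})(\mathcal S_j),\mathcal D_j)\Big].$$
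The average of the $\tilde g_j$ is within $2\alpha$ of $\mathcal E_{\rm tr}-\mathcal E_{\rm mt}$. The $j$-increments of $\tilde g_j$ are bounded by $2\alpha$. By Jensen's inequality, $\tilde g_j$ is $v$-sub-Gaussian for fixed $Z_{-j}$, and so are the independent variables $\mathbb E[\tilde g_j\mid Z_j]$.

Theorem 3.4 bounds the average by $O(v\sqrt{p/m}+\alpha p)$, and Lemma A.1(2) bounds it by $O(v\sqrt{p/m}+(\alpha v^2p)^{1/3})$. Hence $|\mathcal E_{\rm tr}-\mathcal E_{\rm mt}|\lesssim\alpha+\Gamma_v$. ∎

## B Missing Proofs of Section 3: Lower Bounds

Here a hypothesis is a function $h$ with values in $[0,M]$, and $\ell(h,z)=h(z)$. This is absolute-loss regression with all labels zero. We write $\operatorname{clip}$ for projection onto $[0,1]$ and $x_-=\max\{-x,0\}$.

**Lemma B.1.** Let $X_1,X_2,\dots$ be i.i.d. and centered, with $|X_1|\le1$ and $\mathbb P(X_1\ge\frac34)\ge\pi_0>0$. There is $c_0>0$, depending only on $\pi_0$, such that for all integers $1\le q\le N$,
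$$\mathbb P\Big(\frac1N\sum_{i\le N}X_i\ge\frac12\sqrt{\frac qN}\Big)\ge c_0^q.$$

*Proof.* The variance is at least $9\pi_0/16$. By the Berry–Esseen theorem, $\mathbb P(\sum_{i\le b}X_i\ge\frac34\sqrt b)$ is bounded below in terms of $\pi_0$ for all $b\ge b_0(\pi_0)$. For $b<b_0$ it is at least $\pi_0^{b_0}$. Let $c_0$ be a common lower bound.

Split $[N]$ into $q$ blocks, each of size at least $N/(2q)$. With probability at least $c_0^q$, the event above occurs in every block. The total is then at least $\frac34q\sqrt{N/(2q)}\ge\frac12\sqrt{qN}$. ∎

**Lemma B.2** (Stable selection). Let $k\in[N]$ and $\pi\in(0,1]$. There are an integer $d$ and functions $r_1,\dots,r_d:\{0,1\}^{N\times d}\to[0,1]$ with the following properties.

1. At each matrix, at most one $r_l$ is nonzero. Replacing one row changes $(r_l)_l$ by at most $16/k$ in $\ell_1$ norm.
2. For i.i.d. Bernoulli$(\pi)$ entries, there are disjoint events $\mathcal G_1,\dots,\mathcal G_d$ of total probability at least $(\pi/4)^k$. On $\mathcal G_l$, we have $r_l=1$ and column $l$ has more than $N/2$ ones.
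3. Each $\mathcal G_l$ is the intersection of an increasing event of column $l$ with an event of the other columns.

*Proof.* Let $t=\lfloor N/2\rfloor$ and $k'=\lceil k/4\rceil$, so that $t+k'\le N$. Let $X\sim\mathrm{Bin}(N,\pi)$, $u=\mathbb P(X>t)$ and $d=\lceil1/(2u)\rceil$. With $N_l$ denoting the sum of column $l$, define
$$r_l=\operatorname{clip}\Big(\frac{N_l-\max(\{t\}\cup\{N_{l'}:l'\ne l\})}{k'}\Big).$$
Only a strict maximizer of the column sums can have $r_l>0$. One row changes each $r_l$ by at most $2/k'\le8/k$, and at most two of them change. This proves property 1.

Let $\mathcal G_l=\{N_l\ge t+k',\ N_{l'}\le t\text{ for all }l'\ne l\}$. Only the probability bound needs proof. An integer $y$ with $t<y<t+k'$ satisfies $y<3N/4$, so
$$\mathbb P(X=y)=\frac{(y+1)(1-\pi)}{(N-y)\pi}\,\mathbb P(X=y+1)\le\frac{4(1-\pi)}\pi\,\mathbb P(X\ge y+1).$$
Thus $\mathbb P(X\ge y+1)\ge\frac\pi4\mathbb P(X\ge y)$. Since $du\ge\frac12$ and $(1-u)^{d-1}\ge1-(d-1)u\ge\frac12$,
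$$\sum_l\mathbb P(\mathcal G_l)\ge du\,(\pi/4)^{k'-1}(1-u)^{d-1}\ge(\pi/4)^k.\qquad∎$$

A *template* consists of a task distribution $\mu_0$ and a function $\phi(\mathcal S,z)\in[-1,1]$ that has mean zero when $\mathcal D\sim\mu_0$ and $(\mathcal S,z)\sim\mathcal D^{n+1}$. Its training score is $\xi(\mathcal S)=\frac1n\sum_i\phi(\mathcal S,z^i)$. The template has *parameters* $(q,\theta,b,s)$ if the following hold, with $C$ a fixed absolute constant:

- $\mathbb P(\xi\ge\theta)\ge e^{-Cq}$ and $\mathbb E\xi_-\le\theta/8$.
- Replacing one example of $\mathcal S$ changes $\phi$ by at most $b$.
- As a function of $(\mathcal D,\mathcal S)$, the mean $\mathbb E_{z\sim\mathcal D}\phi(\mathcal S,z)$ is $s$-sub-Gaussian.

**Lemma B.3.** For every $q\in[n]$ there are templates with the following parameters.

| Template | $\theta$ | $b$ | $s$ | Identical tasks |
|---|---|---|---|---|
| T1 | $\frac12\sqrt{q/n}$ | $0$ | $0$ | yes |
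| T2 | $1/4$ | $16/q$ | $0$ | yes |
| T3 | $1/4$ | $0$ | $1/\sqrt q$ | no |
| T4 | $1/4$ | $2/\sqrt{nq}$ | $1/\sqrt q$ | yes |

In T3 and T4, moreover, $\mathbb E\xi=0$ and $\mathbb P(\xi\ge\frac34)\ge e^{-Cq}$.

*Proof.* Let $\kappa=2^{-10}$.

*T1.* The task is Bernoulli$(\kappa)$ and $\phi=z-\kappa$. Denote the score by $\xi_1$ and the threshold by $\theta_1$. Lemma B.1 gives the probability bound. Also,
$$\mathbb E(\xi_1)_+=\mathbb E(\xi_1)_-\le\tfrac12\sqrt{\kappa/n}\le\theta_1/32.$$

*T2.* Apply Lemma B.2 with $(N,k,\pi)=(n,q,\kappa)$. The task is Bernoulli$(\kappa)^{\otimes d}$, and $\phi=\sum_lr_l(\mathcal S)(z_l-\kappa)$. We always have $\xi\ge-\kappa$, and $\xi\ge\frac12-\kappa$ on $\bigcup_l\mathcal G_l$.

*T3.* The task is the point mass at $x$, where $x\sim\text{Bernoulli}(\pi)$ and $\pi=\kappa^q$. Let $\phi=z-\pi$, so that $\xi=x-\pi\ge-\kappa$. The inequality of Kearns and Saul [1998] states that $x-\pi$ is $s$-sub-Gaussian with
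$$s^2=\frac{1-2\pi}{2\log((1-\pi)/\pi)}.$$
This is at most $1/q$.

*T4.* Use the task of T1. Let $\chi(\mathcal S)=\operatorname{clip}(\xi_1(\mathcal S)/\theta_1)$ and $\phi=\chi-\mathbb E\chi$. Since $\mathbb E\chi\le1/32$, we always have $\xi\ge-1/32$, and $\xi\ge\frac34$ when $\xi_1\ge\theta_1$. One example changes $\chi$ by at most $1/(n\theta_1)=2/\sqrt{nq}$. The exponential form of McDiarmid's inequality gives $s=1/\sqrt q$. ∎

**Lemma B.4.** Fix a template with parameters $(q,\theta,b,s)$ and a scale $H\in[0,M]$.

1. There is a $(0,Hb)$-meta-stable algorithm with dispersion at most $Hs$ and $\mathcal E_{\rm tr}=\frac H{2m}\sum_j\xi(\mathcal S_j)$. In particular, $\mathbb P(\mathcal E_{\rm tr}\ge H\theta/2)\ge e^{-Cmq}$.
2. For every $k\in[m]$, there are a problem and an $(8H/k,Hb)$-meta-stable algorithm with dispersion at most $Hs$ and $\mathbb P(\mathcal E_{\rm tr}\ge H\theta/8)\ge e^{-C'kq}$, where $C'$ is an absolute constant.

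Both constructions have identical tasks if the template does.

*Proof.* For part 1, take $\mu=\mu_0$ and output the hypothesis $z\mapsto\frac H2(1-\phi(\mathcal S,z))$.

For part 2, apply Lemma B.2 with $N=m$ and $\pi=\mathbb P(\xi\ge\theta)$. A task is a product of $d$ independent draws from $\mu_0$. Let $z_l$ and $\mathcal S^l$ denote the $l$-th components of an example and of a sample. The scores $\xi(\mathcal S_j^l)$ are i.i.d. over $(j,l)$. Evaluate the $r_l$ at the matrix with entries $\mathbb 1\{\xi(\mathcal S_j^l)\ge\theta\}$, and define
$$\mathcal A(\mathbf S)(\mathcal S)(z)=\frac H2\Big(1-\sum_lr_l\,\phi(\mathcal S^l,z_l)\Big).$$
Property 1 of Lemma B.2 gives the range, stability and dispersion bounds. The transfer risk equals $H/2$ for every $\mathbf S$.

By Markov's inequality, $\mathcal M_l=\{\sum_j\xi(\mathcal S_j^l)_-\le m\theta/4\}$ has probability at least $\frac12$. This event is increasing in the scores of column $l$. Increasing events of independent real variables are positively correlated (Harris's inequality), so property 3 gives $\mathbb P(\mathcal G_l\cap\mathcal M_l)\ge\frac12\mathbb P(\mathcal G_l)$. On this intersection,
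$$\mathcal E_{\rm tr}=\frac H{2m}\sum_j\xi(\mathcal S_j^l)\ge\frac H2\Big(\frac\theta2-\frac\theta4\Big)=\frac{H\theta}8.$$
Summing over $l$ gives probability at least $\frac12(\pi/4)^k\ge e^{-C'kq}$. ∎

*Proof of Theorem 3.2.* Fix $p\ge1$. Call a quantity $x$ *attained* if some problem satisfying the stability and dispersion constraints has $\mathbb P(\mathcal E_{\rm tr}\ge cx)\ge e^{-Cp}$, with absolute constants $c>0$ and $C\ge1$. We show that $M\wedge x$ is attained for each of the eight terms $x$ of $\Psi+\Gamma_v$.

*Step 1: the terms $\alpha$ and $\beta$.* Let every task be uniform on $[0,1]$. The hypothesis $(M\wedge\alpha)\,\mathbb 1\{z\text{ does not occur in }\mathbf S\}$ has gap $M\wedge\alpha$ and dispersion zero. Likewise, $(M\wedge\beta)\,\mathbb 1\{z\notin\mathcal S\}$ has gap $M\wedge\beta$ and dispersion zero. Both algorithms are $(\alpha,\beta)$-meta-stable.

*Step 2: a family of attained quantities.* For real $k\in[1,m\wedge p]$ and $q=p/k$, each of
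$$(M\wedge\alpha k)\big(1\wedge\sqrt{q/n}\big),\qquad M\wedge\alpha k\wedge\beta q,\qquad M\wedge\alpha k\wedge v\sqrt q\tag{10}$$
is attained. To see this, use Lemma B.4(2) with the integers $\lceil k\rceil$ and $n\wedge\lceil q\rceil$, whose product is at most $4p$. For the first quantity, take T1 and $H=(M\wedge\alpha k)/16$. If $q>n$, the first quantity dominates the other two. If $q\le n$, take T2 and T3 respectively, with $H$ equal to one sixteenth of the quantity in question.

*Step 3: the terms $M\sqrt{p/(mn)}$, $\beta p/m$ and $v\sqrt{p/m}$.* If $p\ge m$, repeat Step 2 using Lemma B.4(1) and $q=p/m$. This attains the quantities in (10) with $\alpha k$ deleted, which are these three terms capped at $M$.

If $p<m$, then $\beta p/m\le\beta$. For the other two terms, use the exact expression for the gap in Lemma B.4(1). With T1 and $H=M$, Lemma B.1 applied to the $mn$ examples at level $\lceil p\rceil$ attains $M\sqrt{p/(mn)}$. With T3, $q=1$ and $H=v/2$, Lemma B.1 applied to the $m$ scores at level $\lceil p\rceil$ attains $v\sqrt{p/m}$.

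*Step 4: the remaining three terms.* They vanish if $\alpha=0$, and Step 1 attains $M$ if $\alpha>M$. So assume $0<\alpha\le M$.

- For $x=\sqrt{\alpha\beta p}$, put $k=x/\alpha$. If $k<1$, then $x\le\alpha$. Otherwise $x=\alpha k=\beta p/k$. If $k>m\wedge p$, then $x\le\beta+\beta p/m$. In the remaining case, use the second quantity in (10).
- For $x=(\alpha p\wedge\sqrt{\alpha Mp})/\sqrt n$, put $k=p\wedge(M/\alpha)\ge1$. Then $\alpha k\le M$ and $x=\alpha k\sqrt{p/(kn)}$. If $k>m$, then $x\le M\sqrt{p/(mn)}$. Otherwise use the first quantity in (10). It equals $x$ if $q\le n$. If $q>n$, then $k<p$, so it equals $\alpha k=M$.
- For $x=\alpha p\wedge(\alpha v^2p)^{1/3}$, put $k=x/\alpha\le p$. If $k<1$, then $x\le\alpha$. Otherwise $x^3\le\alpha v^2p$ gives $x\le v\sqrt{p/k}$. If $k>m$, then $x\le v\sqrt{p/m}$. In the remaining case, use the third quantity in (10).

*Step 5: conclusion.* The largest of the eight capped terms is at least $\frac18(M\wedge(\Psi+\Gamma_v))$, so this quantity is attained. Apply this conclusion with $p/C$ in place of $p$, which is allowed when $\delta\le\delta_0=e^{-C}$. Each term decreases by at most a factor $C$, and the probability becomes at least $\delta$.

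If $v=0$, only Step 1, T1 and T2 are needed. In these constructions all outputs have the same population risk, so $\mathcal E_{\rm mt}=\mathcal E_{\rm tr}$.

If $v\le\beta\sqrt n$, replace T3 by T4 throughout. Each use has $H\le v\sqrt q/2$, so $Hb\le v/\sqrt n\le\beta$. All tasks are then identical. ∎

## C Missing Proofs of Section 4

*Proof of Lemma 4.1.* Assume $G,\eta>0$, since otherwise the loss of the output does not depend on the training data. Put $\tau=G\sqrt{\eta/\lambda}$ and $s=\eta\lambda\le1$. Consider inner runs on $(\mathrm w,\mathcal S)$ and $(\mathrm w',\mathcal S')$, where the samples differ in at most $r$ positions. We claim that corresponding iterates, and hence the outputs, are within distance
$$D=2\|\mathrm w-\mathrm w'\|+\frac{4Gr}{\lambda n}+2\tau.\tag{11}$$

This holds initially. Suppose the current iterates differ by $x$ with $\|x\|\le D$, and let $y$ be the difference of their empirical subgradients. Then $\|y\|\le2G$ and $\langle x,y\rangle\ge-\rho\|x\|^2-2Gr\|x\|/n$. Since $2\eta\rho\le s$,
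$$\|(1-s)x-\eta y\|^2\le(1-s)D^2+\frac{4\eta GrD}n+4s\tau^2.$$
Now use $\sqrt A\le(A+D^2)/(2D)$, the bound $D\ge2\tau$, and non-expansiveness of $\Pi$. The next distance is at most
$$\Big(1-\frac s2\Big)D+s\Big(\frac{2Gr}{\lambda n}+\tau+\|\mathrm w-\mathrm w'\|\Big)=D.$$
This proves (11). Taking $\mathrm w=\mathrm w'$ and $r=1$, and multiplying by $G$, gives $\beta$.

For meta-samples that differ in one task, let $\omega_t$ be the distance between the outer iterates. Apply (11) with $r=n$ to the replaced task and with $r=0$ to the others. This gives
$$\omega_{t+1}\le(1+\gamma\lambda)\omega_t+\gamma\lambda\Big(2\tau+\frac{4G}{\lambda m}\Big).$$
Since $\omega_1=0$ and $(1+\gamma\lambda)^T-1\le2$, we obtain $\omega_{T+1}\le4\tau+8G/(\lambda m)$. One more application of (11), with $r=0$, gives $\alpha$. ∎

*Proof of Theorem 4.2.* Put $R=G^2/\lambda$. Lemma 4.1 gives
$$\alpha+\beta\lesssim\bar\beta,\qquad \alpha\beta\lesssim\epsilon\bar\beta+\frac{R^2}{mn}.$$
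Since $p\le m^2$ and $p\le mn$, we have $\beta p/m\lesssim\epsilon\sqrt p+R\sqrt{p/(mn)}$. The map $\alpha\mapsto\alpha p\wedge\sqrt{\alpha Mp}$ is concave and vanishes at zero, so it is subadditive. As $p\le n$,
$$\frac{\alpha p\wedge\sqrt{\alpha Mp}}{\sqrt n}\lesssim\frac{\epsilon p}{\sqrt n}+\sqrt{\frac{RMp}{mn}}\le\epsilon\sqrt p+(M+R)\sqrt{\frac p{mn}}.$$
Substituting these estimates into Theorem 3.1 and using $\epsilon\le\bar\beta$ completes the proof. ∎
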